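# A Distributed Newton Method for the Global Solution of Randomly Perturbed Separable Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $N$ agents that minimize a separable non-convex function under nonlinear coupling equalities and inequalities. Distributed Newton methods for this problem are known to converge quadratically from points close to a regular solution. We give a distributed method that needs no starting point and finds the global solution. The local dimension $d$ and the number of constraints are fixed. We assume, with known bounds, locally Lipschitz Hessians, superlinear costs that dominate the constraints at infinity, and uniformly independent constraint gradients near the feasible set. If the linear part of the objective is perturbed by uniform noise of size $\sigma$, then with probability at least $1-\delta$ the method finds the global solution of the perturbed problem to accuracy $\varepsilon$. We show that (i) each agent makes $\log_2\log_2(1/\varepsilon)+O(\sigma^{-d}\log\log(4N/(\sigma\delta)))$ oracle calls in expectation, (ii) computation and communication are polynomial in $N$, $1/\sigma$, $1/\delta$ and $\log\log(1/\varepsilon)$, and (iii) for fixed $\sigma$, fixed $\delta\le1/2$ and small $\varepsilon\le1/N$, the order of the total number of calls cannot be improved in general. Without noise, the method converges R-quadratically to the global solution whenever a quadratic growth constant is known.

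**Keywords:** distributed optimization; non-convex optimization; global optimization; Newton's method; smoothed analysis

**MSC:** 68W15; 90C26; 90C60

## 1. Introduction

Power grids, transport systems and computing networks consist of many participants that share a few resources. Each participant controls a small number of variables and knows only its own model. These models are often non-convex and expensive to evaluate, so the number of evaluations, or oracle calls, is a natural measure of cost.

Khamisov, Khamisov, Ganchev and Semenkin [1] studied this setting for agents on a connected graph. Their main theorem states that Newton's method for a distributed reformulation reproduces the centralized Newton method. Their Corollary 2 deduces quadratic convergence in oracle calls. It requires a constraint qualification, a second-order sufficient condition and a starting point sufficiently close to the solution.

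For a non-convex problem, the last requirement hides a global search in a space whose dimension grows with $N$. We show that, under global smoothness, growth and regularity assumptions, and after a random perturbation of fixed size, this search costs each agent only $O(\log\log N)$ oracle calls in expectation.

### 1.1. Related Work

Besides [1], local quadratic convergence is available for ALADIN [2], its bi-level version [3] and decentralized SQP [4]. Recent decomposition methods for non-convex problems include [5,6]. The guarantees in [1–4] do not distinguish global solutions from local ones.

Global guarantees usually come from Lagrangian relaxation and the Shapley–Folkman lemma [7–9]. Smoothness reduces the duality gap [10,11], but the gap still limits the accuracy guaranteed for a given instance. Discretization and dynamic programming reach any accuracy in value, at a cost polynomial in $1/\varepsilon$ [12,13]. The role of high-order bounds in limiting the number of boxes kept by branch and bound was identified in [14].

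Our probabilistic model is smoothed analysis [15]. The closest results are those of Beier, Röglin and Vöcking [16,17], who turn pseudopolynomial algorithms for integer programs into smoothed polynomial ones. For continuous problems, Spingarn and Rockafellar [18] showed that second-order conditions are generic, without complexity estimates. We are not aware of an earlier bound for the global solution of the present problem that is doubly logarithmic in both $N$ and $1/\varepsilon$.

### 1.2. Contribution

Under Assumptions A1–A3 below, with fixed local dimension and a fixed number of constraints, we prove the following.

1. Given a quadratic growth constant, the method converges to the global solution without a starting point. After a preliminary stage of polynomial cost, $k$ calls per agent give an error of at most $4^{-2^k}$.
2. After a random linear perturbation, no growth constant or second-order condition has to be assumed. The growth condition holds with high probability.
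3. For fixed noise size and failure probability, the preliminary stage costs each agent $O(\log\log N)$ calls in expectation. A uniform grid of the same resolution would cost a power of $N$.
4. On a class satisfying A1–A3, every method needs $\Omega(N\log\log(1/\varepsilon))$ calls in total, even if it is centralized and randomized.

Item 3 is the main step. At resolutions above $1/N$, the multipliers are almost independent of the noise of any one agent, which limits the number of nearly stationary points of that agent. At resolutions below $1/N$, the accumulated model error is small enough to discard points by their objective values. For Lipschitz Hessians, these two ranges meet.

### 1.3. Paper Organization

Section 2 states the problem. Section 3 studies its multipliers. Section 4 describes the preliminary stage, and Section 5 estimates its cost under random perturbations. Section 6 contains Newton's method and the main theorem. Section 7 proves the lower bound.

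### 1.4. Notations

The Euclidean norm is $\|\cdot\|$, the Jacobian of $c$ is $Jc$, and $t_+=\max\{t,0\}$. For $t\ge4$ we write $\operatorname{llog}t=\log_2\log_2t$. A *cell* of side $\tau=2^{-l}$ is a half-open cube of the grid with spacing $\tau$.

## 2. Problem Statement

Consider the problem

$$\min_x\Big\{F_a(x)=\sum_{i=1}^N\big(f^i(x^i)-a^{i\top}x^i\big)\Big\}\quad\text{subject to}\quad\sum_{i=1}^Ng^i(x^i)=0,\quad\sum_{i=1}^Nh^i(x^i)\le0.\tag{1}$$

Here $N\ge2$, $x^i\in\mathbb R^{n_i}$, $1\le n_i\le d$, $n=\sum_in_i$ and $a\in[-1,1]^n$. The case $a=0$ is the problem of [1]. There are $\tilde m$ equalities and $\hat m$ inequalities, and $m=\tilde m+\hat m\ge1$. Put

$$c^i=(g^i,h^i),\qquad C(x)=\sum_ic^i(x^i),\qquad Z=\{0\}^{\tilde m}\times\mathbb R_-^{\hat m},\qquad U=\mathbb R^{\tilde m}\times\mathbb R_+^{\hat m}.$$

Let $\mathcal I$ be the set of inequality indices, $v(x)=\operatorname{dist}(C(x),Z)$ the violation, and $F_a^*$ the optimal value.

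An oracle call by agent $i$ returns the values, gradients and Hessians of its cost and constraint functions at one point. Agents use exact real arithmetic, including rounding, and communicate synchronously along a spanning tree of depth $D$. A sum over all agents therefore becomes known to all of them in $2D$ rounds.

We assume that a number $R_0$ and positive functions $M,B,\gamma$ are known such that the following conditions hold.

**A1.** For every $r>0$, the functions $f^i,c^i$ and their first two derivatives are bounded by $M(r)$ on $[-r,r]^{n_i}$. Their second derivatives are $M(r)$-Lipschitz there.

**A2.** For all $t>0$ and all $x^i$, we have $f^i(x^i)\ge t(\|x^i\|+\|c^i(x^i)\|)-B(t)$.

**A3.** A feasible point $\bar x$ with $\|\bar x\|_\infty\le R_0$ exists; it need not be known. If $\|x\|_\infty\le r$ and $v(x)\le\gamma(r)N$, then

$$\|JC(x)^\top w\|\ge\gamma(r)\sqrt N\,\|w\|$$

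for every $w$ supported on $\mathcal A(x)=\{j:C_j(x)\ge-\gamma(r)N\}$.

Assumption A3 is the linear independence constraint qualification, imposed near the whole feasible set and scaled with $N$. A *constant* is a positive number that depends only on $d,m,R_0,M,B,\gamma$. The letter $K$ denotes constants that may change between occurrences.

**Example 1.** Let $f^i(x^i)$ be $\|x^i\|^4$ plus a cubic polynomial with bounded coefficients. The assumptions hold for affine $c^i(x^i)=A_ix^i-b_i$ with bounded data, provided that a bounded feasible point exists and $N^{-1}\sum_iA_iA_i^\top$ is uniformly positive definite. They also hold for the constraint $\sum_i(\|x^i\|^2-1)=0$, since then $\|JC(x)\|^2\ge4(N-v(x))$.

**Example 2.** Given positive integers $s_i$, take $n_i=1$, $a=0$, $f^i(t)=(t^2-1)^2$ and $g^i(t)=\big(1+s_i/(1+\sum_js_j)\big)t$. The optimal value is zero exactly when the $s_i$ split into two sets of equal size and equal sum. In that case, the signs of any point within $1/2$ of a global solution give such a split. Hence, without perturbation, approximating a global solution under A1–A3 is NP-hard [19].

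## 3. Dual Problem and Lagrange Multipliers

We first show that a constraint error can be spread over all agents.

**Lemma 1.** *For every $r$ there are $\kappa\in(0,\gamma(r)]$ and $K$, depending also on $r$, with the following property. Let $\|x\|_\infty\le r$, $v(x)\le\kappa N$ and $\|s-C(x)\|\le\kappa N$. Then there is $x'$ with*

$$\max_i\|x'^i-x^i\|\le K\|s-C(x)\|/N\le1$$

*such that, for each $j$, either $C_j(x')=s_j$, or $j\in\mathcal I$ and $\max\{C_j(x'),s_j\}\le-\kappa N$. In particular, $x'$ is feasible if $s\in Z$.*

**Proof.** Let $A=\mathcal A(x)$. If $A$ is empty, take $x'=x$. Otherwise, define

$$\Theta(p)=N^{-1}\big(C_A(x+JC_A(x)^\top p)-C_A(x)\big),\qquad z=N^{-1}(s-C(x))_A.$$

Each block of $JC_A(x)^\top p$ has norm at most $K\|p\|$. By A3, $S=J\Theta(0)\succeq\gamma(r)^2I$. By A1, $\|J\Theta(p)-S\|\le K\|p\|$ for small $p$. Thus, for small $\kappa$, the map $p\mapsto p-S^{-1}(\Theta(p)-z)$ is a $1/2$-contraction of the ball $\|p\|\le2\gamma(r)^{-2}\|z\|$ into itself. Its fixed point gives $x'=x+JC_A(x)^\top p$ with $C_A(x')=s_A$.

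If $j\notin A$, then $j\in\mathcal I$ and $C_j(x)<-\gamma(r)N$. Both $s_j$ and $C_j(x')$ are within $K\kappa N$ of $C_j(x)$. Decreasing $\kappa$ finishes the proof. $\square$

Introduce the Lagrange and dual functions

$$V_a^i(x^i,u)=f^i(x^i)-a^{i\top}x^i+u^\top c^i(x^i),\qquad q_a^i(u)=\min_{x^i}V_a^i(x^i,u),$$

and put $V_a=\sum_iV_a^i$ and $q_a=\sum_iq_a^i$. Derivatives of $V_a$ are taken in $x$. For $u$ in a fixed bounded set, A1 and A2 give

$$V_a^i(x^i,u)\ge\|x^i\|-K,\qquad|q_a^i(u)|\le K.\tag{2}$$

On such a set the minima are therefore attained in a fixed cube, and $q_a^i$ is concave and $K$-Lipschitz.

The next lemma follows the argument of [7], with a smooth correction at the end. Related improvements of the duality gap appear in [10,11].

**Lemma 2.** *The function $q_a$ attains its maximum on $U$. Every maximizer $u(a)$ satisfies*

$$\|u(a)\|\le K,\qquad0\le F_a^*-q_a(u(a))\le K/N.$$

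*Problem (1) has global solutions, and all of them lie in $(-R,R)^n$ for an integer constant $R$.*

**Proof.** Solutions exist because $F_a$ is coercive and the feasible set is closed and nonempty.

For $0\ne u\in U$, apply Lemma 1 at $\bar x$ with $s=C(\bar x)-\kappa Nu/\|u\|$. In both alternatives of that lemma, $u_jC_j(x')\le-\kappa Nu_j^2/\|u\|$. Hence $q_a(u)\le KN-\kappa N\|u\|$. Since $q_a(0)\ge-KN$, maximizers exist and are bounded by a constant.

Let $u=u(a)$, and let $S_i$ be the image under $c^i$ of the set of minimizers of $V_a^i(\cdot,u)$. By Danskin's theorem, the superdifferential of $q_a^i$ at $u$ is $\operatorname{conv}S_i$. Optimality of $u$ gives $s\in\sum_i\operatorname{conv}S_i$ with $s\in Z$ and $u_js_j=0$ for all $j$.

By the Shapley–Folkman lemma [7], $s$ is a sum of points of the sets $\operatorname{conv}S_i$, all but at most $m$ of which belong to $S_i$. Replace the exceptional points by points of $S_i$. We obtain a minimizer $x$ of $V_a(\cdot,u)$ with $\|C(x)-s\|\le K$.

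If $N$ exceeds a constant $N_0$, Lemma 1 gives a feasible $x'$ with $u^\top C(x')=0$ and $\|x'^i-x^i\|\le K/N$. Since $\nabla V_a(x,u)=0$,

$$F_a^*\le V_a(x',u)\le q_a(u)+K\sum_i\|x'^i-x^i\|^2\le q_a(u)+K/N.$$

If $N\le N_0$, the gap is at most $F_a(\bar x)-q_a(0)\le KN_0^2/N$. It is nonnegative by weak duality.

Finally, a global solution $x^*$ satisfies $\sum_i\big(V_a^i(x^{*i},u)-q_a^i(u)\big)\le F_a^*-q_a(u)\le K$. All summands are nonnegative, so (2) bounds each $x^{*i}$. $\square$

From now on, $\gamma$, $\kappa$ and $\mathcal A(x)$ refer to $r=R+1$. Let $\Omega$ be the set of feasible points in $[-R-1,R+1]^n$.

By A3, each global solution $x^*$ has a unique Karush–Kuhn–Tucker multiplier $u^*\in U$, and $\gamma\sqrt N\|u^*\|\le\|\nabla F_a(x^*)\|\le K\sqrt N$. Choose a constant $\Lambda$ such that the box $U_\Lambda=U\cap[-\Lambda,\Lambda]^m$ contains all $u^*$ and all $u(a)$. Define the residual

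$$E_x(u)=\|\nabla V_a(x,u)\|^2+\sum_{j\in\mathcal I}u_j(-C_j(x))_+.$$

Note that $E_{x^*}(u^*)=0$. The third statement below uses the replace-one stability argument of learning theory [20].

**Lemma 3.** *Let $\|x\|_\infty\le R+1$, $v(x)\le\gamma N$ and $u,u'\in U_\Lambda$. Then:*

1. *$K^{-1}E_x(u)\le F_a(x)-q_a(u)+Kv(x)$.*
2. *$N\|u-u'\|^2\le K(E_x(u)+E_x(u'))$.*
3. *$\|u^*-u(a)\|\le K/N$. If $a'\in[-1,1]^n$ differs from $a$ in one block only, then $\|u(a')-u(a)\|\le K/N$.*

**Proof.** 1. A gradient step with a small constant step size shows that

$$V_a^i(x^i,u)-q_a^i(u)\ge K^{-1}\|\nabla V_a^i(x^i,u)\|^2.$$

Sum over $i$ and add the inequality $-u^\top C(x)\ge\sum_{j\in\mathcal I}u_j(-C_j(x))_+-Kv(x)$.

2. Write $u-u'=w+w'$, with $w$ supported on $\mathcal A(x)$ and $w'$ on its complement. Put $S=E_x(u)+E_x(u')$. For $j\notin\mathcal A(x)$ we have $u_j,u_j'\in[0,\Lambda]$ and $\gamma N(u_j+u_j')\le S$. Thus $N\|w'\|^2\le KS$. Also $\|JC(x)^\top(u-u')\|^2\le2S$. By A3,

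$$\gamma^2N\|w\|^2\le\|JC(x)^\top w\|^2\le4S+KN\|w'\|^2\le KS.$$

3. Apply statements 1 and 2 at $x^*$. Together with Lemma 2, they give the first estimate. For the second, put $t=\|u(a')-u(a)\|$. The function $q_a-q_{a'}$ involves one agent only and is $K$-Lipschitz on $U_\Lambda$. Since $u(a')$ maximizes $q_{a'}$, we get $q_a(u(a))-q_a(u(a'))\le Kt$. Statements 1 and 2 now give $Nt^2\le K(1/N+t)$, so $t\le K/N$. $\square$

We say that (1) has *$\alpha$-growth*, where $0<\alpha\le1/4$, if a global solution $x^*$ satisfies

$$F_a(x)\ge F_a^*+\frac\alpha2\|x-x^*\|^2\qquad\text{for all }x\in\Omega.\tag{3}$$

In this case the global solution is unique.

## 4. Dynamic Programming in Communication Variables

Each agent keeps a family of cells of a common side $\tau$ and calls its oracle at their centers. Put $\eta=\tau^3$.

On each cell, let $\tilde f^i$ and $\tilde c^i$ be the quadratic Taylor polynomials of the cost (including its linear term) and of $c^i$. Put $\tilde V^i=\tilde f^i+u^\top\tilde c^i$. By A1, the errors of these models are at most $K\eta$ in value and $K\tau^2$ in gradient, uniformly for $u\in U_\Lambda$.

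Let $P^i$ be the set of centers of all cells of side $\eta$ inside the kept cells. Let $\hat c^i$ be $\tilde c^i$ rounded to $\eta\mathbb Z^m$. Evaluating these functions on $P^i$ needs no oracle calls. A point $p\in\prod_iP^i$ is *admissible* if

$$\operatorname{dist}\Big(\sum_i\hat c^i(p^i),Z\Big)\le K_1N\eta.$$

Put $\tilde F(p)=\sum_i\tilde f^i(p^i)$, and let $\hat p$ minimize $\tilde F$ over admissible points. For $z\in P^i$, define

$$W^i(z)=\min\{\tilde F(p):p\text{ admissible},\ p^i=z\},$$

where the minimum of an empty set is $+\infty$.

These quantities are computed by standard dynamic programming on the tree. Across each edge, the agents on one side send the table of their least total model cost as a function of their total contribution $y\in\eta\mathbb Z^m$ to $\sum_i\hat c^i$. The vector $y$ plays the role of the communication variables of [1].

An outgoing table is the min-plus convolution of the sender's own table with those received along its other edges. After $2D$ rounds, each agent can form the table of all other agents, and hence $W^i$. Backtracking gives each agent its block of $\hat p$ in $D$ more rounds. A table has at most $(KN/\eta)^m$ entries, and $|P^i|\le K\eta^{-d}$. The work is therefore polynomial in $N/\eta$.

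Next, let $\hat u$ minimize over $U_\Lambda$ the function

$$\tilde E(u)=\sum_i\|\nabla\tilde V^i(\hat p^i,u)\|^2+\sum_{j\in\mathcal I}u_j\Big(-\sum_i\hat c_j^i(\hat p^i)\Big)_+.$$

This is a convex quadratic in $m$ variables whose coefficients require one network sum. All ties are broken by fixed measurable rules. Agent $i$ *marks* $z\in P^i$ if

$$W^i(z)\le\tilde F(\hat p)+K_2N\eta\qquad\text{and}\qquad\|\nabla\tilde V^i(z,\hat u)\|\le K_3(\sqrt\eta+1/N).\tag{4}$$

The sides $\tau_k=2^{-l_k}$ are fixed in advance. Let $l_0\ge2$ be an integer constant, let $\nu=\lceil\log_2N\rceil$, and set

$$l_{k+1}=\begin{cases}\min\{\lfloor3l_k/2\rfloor,\ \nu+2\},&l_k<\nu+2,\\ \nu+\lfloor3(l_k-\nu)/2\rfloor,&l_k\ge\nu+2.\end{cases}$$

Then $\tau_k^{3/2}\le\tau_{k+1}<\tau_k$. The two cases give, respectively,

$$\tau_{k+1}\ge1/(8N),\tag{5a}$$

$$\tau_{k+1}^2\ge N\tau_k^3.\tag{5b}$$

The constant $b_1\ge1$ in the following algorithm is chosen in Section 6.

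**Algorithm 1** Localization

**Input:** $\alpha\in(0,1/4]$. **Output:** $(x^0,u^0)$.

- **Step 1.** Set $k=0$. Agent $i$ keeps all cells of side $\tau_0$ in $[-R,R)^{n_i}$.
- **Step 2.** Set $\tau=\tau_k$. Call the oracles at the centers of the kept cells.
- **Step 3.** Compute $W^i$, $\hat p$ and $\hat u$.
- **Step 4.** If $\tau\le(\alpha/N)^{b_1}$, return $(\hat p,\hat u)$.
- **Step 5.** Each agent replaces its cells by the cells of side $\tau_{k+1}$ that contain a marked point. Increase $k$ by one and go to Step 2.

**Lemma 4.** *The constants $K_1,K_2,K_3,l_0$ can be chosen so that, for every $a$ and at every iteration:*

1. *For each global solution $x^*$ and each $i$, the point $x^{*i}$ lies in a kept cell.*
2. *Admissible points exist, and $|\tilde F(\hat p)-F_a^*|\le KN\eta$. For each admissible $p$, there is $x'\in\Omega$ with $\max_i\|x'^i-p^i\|\le K\eta$ and $|F_a(x')-\tilde F(p)|\le KN\eta$.*
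3. *For every $u\in U_\Lambda$, we have $N\|\hat u-u\|^2\le K(E_{\hat p}(u)+N\eta)$. In particular, $\|\hat u-u(a)\|\le K(\sqrt\eta+1/N)$.*

**Proof.** Statement 1 holds initially by Lemma 2. Suppose that it holds at some iteration, and fix a global solution $x^*$. Let $p^{*i}\in P^i$ be the center of the cell of side $\eta$ containing $x^{*i}$. For large $K_1$, the point $p^*$ is admissible, and $\tilde F(p^*)\le F_a^*+KN\eta$.

Any admissible $p$ has $v(p)\le KN\eta$. This is at most $\kappa N$ if $l_0$ is large. Lemma 1, with $s$ the projection of $C(p)$ onto $Z$, gives the required $x'$. In particular, $\tilde F(p)\ge F_a^*-KN\eta$. This proves statement 2.

The model errors give $E_{\hat p}\le2\tilde E+KN\eta$ and $\tilde E\le2E_{\hat p}+KN\eta$ on $U_\Lambda$. Therefore $E_{\hat p}(\hat u)\le4E_{\hat p}(u)+KN\eta$, and Lemma 3(2) gives the first part of statement 3. Lemmas 2 and 3(1) give $E_{\hat p}(u(a))\le K(N\eta+1/N)$, which proves the second part.

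It remains to check that $p^{*i}$ is marked. We have $W^i(p^{*i})\le\tilde F(p^*)\le\tilde F(\hat p)+KN\eta$. Since $\nabla V_a^i(x^{*i},u^*)=0$, statement 3 and Lemma 3(3) give

$$\|\nabla\tilde V^i(p^{*i},\hat u)\|\le K(\tau^2+\eta+\|\hat u-u^*\|)\le K(\sqrt\eta+1/N).$$

These constants do not depend on $K_2$ or $K_3$, so (4) holds when $K_2,K_3$ are large. As $\tau_{k+1}\ge\eta$, the points $p^{*i}$ and $x^{*i}$ lie in the same new cell. Thus statement 1 holds at the next iteration. $\square$

## 5. Problem with Random Linear Terms

In this section, $a$ is uniformly distributed on $[-\sigma,\sigma]^n$, where $0<\sigma\le1$. The functions $f^i,c^i$ are fixed before $a$ is drawn.

The first lemma is a continuous isolation lemma. Its proof adapts Ta-Shma's injection argument [21] and the argument behind Jensen's lemma [22, Lemma A.3].

**Lemma 5.** *Problem (1) has $\alpha$-growth with probability at least $1-n(R+1)\alpha/\sigma$.*

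**Proof.** We may assume that $\sigma'=\sigma-(R+1)\alpha>0$. For $b\in[-\sigma',\sigma']^n$, choose a minimizer $x(b)$ of $F_b(x)-\frac\alpha2\|x\|^2$ on $\Omega$. Set $a(b)=b+\alpha x(b)\in[-\sigma,\sigma]^n$. For $x\in\Omega$,

$$F_{a(b)}(x)-F_{a(b)}(x(b))\ge\frac\alpha2\big(\|x\|^2-\|x(b)\|^2\big)-\alpha x(b)^\top(x-x(b))=\frac\alpha2\|x-x(b)\|^2.$$

Since $\Omega$ contains all global solutions, (3) holds for $a(b)$.

Adding the optimality inequalities for $b$ and $b'$ gives $(b-b')^\top(x(b)-x(b'))\ge0$. Hence $\|a(b)-a(b')\|\ge\|b-b'\|$. The set of $a\in[-\sigma,\sigma]^n$ satisfying (3) is closed, and we have found a 1-Lipschitz map from a subset of it onto $[-\sigma',\sigma']^n$. Such maps do not increase outer Lebesgue measure. The probability is therefore at least $(\sigma'/\sigma)^n\ge1-n(R+1)\alpha/\sigma$. $\square$

The growth constant supplied by Lemma 5 is only of order $1/N$. The next estimate concerns one agent and does not deteriorate with $N$.

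**Lemma 6.** *Fix $i$ and $\Delta>0$. Cover $[-R-1,R+1]^{n_i}$ by the closures of its cells of side $\tau\le1$. Call such a closed cell good if it contains $x^i$ for some $x\in\Omega$ with $F_a(x)\le F_a^*+\Delta$. The expected number of good cells is at most*

$$2^d\Big(1+\frac{2(R+1)\Delta}{\sigma\tau^2}\Big)^d.$$

**Proof.** Condition on all blocks of $a$ except $a^i$. For the cell with center $z$, let $S_z\subset[-\sigma,\sigma]^{n_i}$ be the closed set of values of $a^i$ for which it is good. Divide the cells into $2^{n_i}$ classes by the parities of their grid coordinates, and put $t=2\Delta/\tau^2$.

We claim that within one class the sets $S_z+tz$ are disjoint. Let $z\ne z'$, and let $b\in S_z$ and $b'\in S_{z'}$ be witnessed by $x$ and $x'$. Each witness is feasible for both problems. Adding the two near-optimality inequalities gives

$$(b-b')^\top(x^i-x'^i)\ge-2\Delta.$$

If $b+tz=b'+tz'$, it follows that $(z-z')^\top(x^i-x'^i)\le\tau^2$. However, each nonzero coordinate of $z-z'$ has absolute value at least $2\tau$. The corresponding coordinate of $x^i-x'^i$ has the same sign and absolute value at least $\tau$. The inner product is thus at least $2\tau^2$, a contradiction.

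All the translates lie in a cube of side $2\sigma+2t(R+1)$. Sum their volumes, divide by $(2\sigma)^{n_i}$, and sum over the classes. $\square$

**Lemma 7.** *In each iteration of Algorithm 1, each agent makes at most $K\sigma^{-d}$ oracle calls in expectation.*

**Proof.** The initial number of cells is bounded by a constant. Fix $i$ and $k$, put $\eta=\tau_k^3$ and $\tau'=\tau_{k+1}$, and count the kept cells of side $\tau'$.

Suppose that (5a) holds. Then $\sqrt\eta+1/N\le9\tau'$. Condition on all blocks except $a^i$. Let $a'$ be $a$ with $a^i$ replaced by zero, and fix a maximizer $u'=u(a')$. This vector does not depend on $a^i$. Lemmas 3(3) and 4(3) give $\|\hat u-u'\|\le K\tau'$ for every value of $a^i$.

By the second test in (4), the center $z$ of any newly kept cell therefore satisfies

$$\|\nabla f^i(z)+Jc^i(z)^\top u'-a^i\|\le K\tau'.$$

For fixed $z$, this has probability at most $(K\tau'/\sigma)^{n_i}$. There are $(2R/\tau')^{n_i}$ possible centers, which gives the bound.

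Now suppose that (5b) holds. By the first test in (4) and Lemma 4(2), every marked point is within $K\eta\le K\tau'$ of $x'^i$ for some $x'\in\Omega$ with

$$F_a(x')\le F_a^*+KN\eta\le F_a^*+K\tau'^2.$$

Apply Lemma 6 with side $\tau'$ and $\Delta=K\tau'^2$. There are at most $K\sigma^{-d}$ good cells in expectation. Only a constant number of cells lie within distance $K\tau'$ of each good cell. $\square$

## 6. Newton's Method

Condition (3) implies neither strict complementarity nor the strong second-order condition used in [1]. We therefore use Newton's method in its SQP form. Its local convergence under weak second-order conditions is due to Bonnans [23]. We give a proof because we need a convergence radius polynomial in $\alpha/N$.

Given $(x,u)$ and $e>0$, agent $i$ calls its oracle at $x^i$ and sets

$$H^i=\nabla^2V_a^i(x^i,u)+\epsilon_iI.$$

It chooses $\epsilon_i\in\{0,e/d,\dots,e\}$ so that $H^i$ is invertible. At most $d$ of these $d+1$ values fail. With $H=\operatorname{diag}(H^1,\dots,H^N)$, consider

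$$\min_s\Big\{Q(s)=\nabla F_a(x)^\top s+\tfrac12s^\top Hs\Big\}\quad\text{subject to}\quad\ell(s)=C(x)+JC(x)s\in Z,\quad\|s\|\le\rho.\tag{6}$$

We eliminate the local variables as in [3]. For $w\in\mathbb R^m$, put

$$s(w)=-H^{-1}\big(\nabla F_a(x)+JC(x)^\top w\big).$$

The functions $\ell(s(w))$, $Q(s(w))$ and $\|s(w)\|^2$ have degree at most two in $w$. Their $O(m^2)$ coefficients are obtained by one network sum.

For each index set $A$ containing the equalities, every agent solves the linear system

$$\ell_j(s(w))=0\quad(j\in A),\qquad w_j=0\quad(j\notin A).\tag{7}$$

A solution is a *candidate* if it is the unique solution of its system and $s(w)$ is feasible in (6). The *Newton step* selects a candidate $u^+$ with the least value of $Q(s(u^+))$ and sets $x^+=x+s(u^+)$. If there is no candidate, the point is left unchanged.

**Lemma 8.** *There is a constant $b_0$ such that the following holds with $\rho=(\alpha/N)^{b_0}$. If (1) has $\alpha$-growth and $\|x-x^*\|+\|u-u^*\|\le e\le\rho/4$, then a candidate exists and*

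$$\|x^+-x^*\|+\|u^+-u^*\|\le e^2/\rho.$$

**Proof.** In this proof, $O(\cdot)$ hides factors of the form $KN^K$, independent of $\alpha,\rho,e$. Since $\alpha/N\le1/4$, every smallness requirement on $\rho$ below is met by a large constant $b_0$.

For small $\rho$, Assumption A3 applies at $x$. Moreover, the following facts hold for $\|s\|\le\rho$. If $j\notin\mathcal A(x)$, then $\ell_j(s)<0$ and $u_j^*=0$. If $u_j^*\ne0$, then $\ell_j(s)>-\kappa N$.

Write $s^*=x^*-x$ and $s=s^*+\xi$. The gradient of $Q+u^{*\top}\ell$ at $s^*$ is $\nabla V_a(x,u^*)+Hs^*=O(e^2)$. Thus, for a number $Q_0$ independent of $s$,

$$Q(s)=Q_0+\tfrac12\xi^\top H\xi-u^{*\top}\ell(s)+O(e^2\|\xi\|).\tag{8}$$

We have $\ell(s^*)=C(x^*)+O(e^2)$. By A3, there is $s^\circ=s^*+O(e^2)$ with $\ell_j(s^\circ)=C_j(x^*)$ for all $j\in\mathcal A(x)$. This point is feasible in (6) and satisfies $u^{*\top}\ell(s^\circ)=0$. Hence $Q(s^\circ)=Q_0+O(e^4)$.

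Let $s$ be any feasible point of (6). Then $C(x+s)=\ell(s)+O(e^2+\|\xi\|^2)$. Apply Lemma 1 at $x+s$ with target $\ell(s)$. It gives $x'\in\Omega$ such that

$$\zeta=x'-x^*=\xi+O(e^2+\|\xi\|^2),\qquad u^{*\top}C(x')=u^{*\top}\ell(s).$$

By (3) and Taylor's formula for $V_a(\cdot,u^*)$,

$$\tfrac\alpha2\|\zeta\|^2\le\tfrac12\zeta^\top\nabla^2V_a(x^*,u^*)\zeta-u^{*\top}\ell(s)+O(\|\zeta\|^3).$$

Replace $\zeta$ by $\xi$ and the Hessian by $H$. Since $\|\xi\|\le2\rho$ and $H-\nabla^2V_a(x^*,u^*)=O(e)$, the total error is $O(\rho\|\xi\|^2+e^2\|\xi\|+e^4)$. For small $\rho$, Equation (8) then yields

$$Q(s)\ge Q_0+\tfrac\alpha4\|\xi\|^2-O(e^2\|\xi\|+e^4).$$

Comparison with $s^\circ$ shows that every minimizer of (6) satisfies

$$\|\xi\|=O(e^2/\alpha),\qquad\text{and hence}\qquad\|s\|<\rho.\tag{9}$$

Next, take a minimizer $s$ whose active set $A=\{j:\ell_j(s)=0\}$ is maximal. Then $A\subset\mathcal A(x)$. The multiplier $w$ of this minimizer solves (7), with $s=s(w)$.

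Suppose that $w+w'$ is a different solution of (7). By A3, $z=-H^{-1}JC(x)^\top w'\ne0$, and $JC_A(x)z=0$. Consequently,

$$\nabla Q(s)^\top z=-w^\top JC(x)z=0,\qquad z^\top Hz=-w'^\top JC(x)z=0.$$

So $Q$ is constant on the line $s+tz$. Moving along this line, we reach a minimizer with a larger active set or a minimizer of norm $\rho$. Both are impossible. Therefore $w$ is a candidate, and the selected candidate also gives a minimizer of (6).

Now (9) bounds $\|x^+-x^*\|$. By the definition of $s(u^+)$,

$$JC(x)^\top(u^+-u^*)=-\nabla V_a(x,u^*)-Hs(u^+)=O(e^2/\alpha).$$

The vector $u^+-u^*$ is supported on $\mathcal A(x)$, so A3 gives $\|u^+-u^*\|=O(e^2/\alpha)$. The claim follows for large $b_0$. $\square$

**Algorithm 2** Global Newton method

**Input:** $\alpha,\varepsilon\in(0,1/4]$. **Output:** an approximate global solution.

- **Step 1.** Obtain $(x^0,u^0)$ from Algorithm 1. Set $\rho=(\alpha/N)^{b_0}$ and $k=0$.
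- **Step 2.** Compute $(x^{k+1},u^{k+1})$ by the Newton step from $(x^k,u^k)$ with $e=\rho\,4^{-2^k}$.
- **Step 3.** Increase $k$ by one. If $k<\operatorname{llog}(1/\varepsilon)$, go to Step 2. Otherwise, return $x^k$.

**Theorem 1.** *Let A1–A3 hold, and let $b_1$ be a sufficiently large constant. Then:*

1. *If (1) has $\alpha$-growth, the iterates of Algorithm 2 and the global solution satisfy*
$$\|x^k-x^*\|+\|u^k-u^*\|\le4^{-2^k}.$$
2. *For every $a$, Algorithm 1 takes at most $KD\operatorname{llog}(N/\alpha)$ rounds. It uses at most $(N/\alpha)^K$ oracle calls, operations and transmitted numbers. Each Newton step takes one call per agent, at most $KN$ operations, and $2D$ rounds with messages of $O(m^2)$ numbers.*
3. *If $a$ is uniform on $[-\sigma,\sigma]^n$ with $0<\sigma\le1$, each agent makes at most $K\sigma^{-d}\operatorname{llog}(N/\alpha)$ calls in Algorithm 1 in expectation.*

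**Proof.** 1. Consider the last iteration of Algorithm 1, where $\eta\le(\alpha/N)^{3b_1}$. Lemma 4(2) and (3) give

$$\|\hat p-x^*\|\le K\sqrt{N\eta/\alpha}.$$

Since $E_{x^*}(u^*)=0$, Assumption A1 gives $E_{\hat p}(u^*)\le K\sqrt N\|\hat p-x^*\|$. Lemma 4(3) then yields $\|\hat u-u^*\|\le K(\eta/\alpha)^{1/4}$. For large $b_1$, the sum of the two errors is at most $\rho/4$. By Lemma 8 and induction, the error after $k$ Newton steps is at most $\rho\,4^{-2^k}$.

2. We have $\lfloor3l/2\rfloor\ge4l/3$ for integers $l\ge2$. In the first case of the schedule, $l_k$ grows by this factor, except possibly at the last step. In the second case, $l_k-\nu$ does. Hence there are at most $K\operatorname{llog}(N/\alpha)$ iterations, each taking at most $5D$ rounds.

Since $\tau_{k+1}\ge\tau_k^{3/2}$, we have $1/\eta\le(N/\alpha)^K$ throughout. The remaining bounds follow from the implementations in Section 4 and before Lemma 8.

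3. The number of iterations does not depend on $a$. Sum the estimate of Lemma 7 over them. $\square$

The first consequence removes the starting-point hypothesis from [1, Corollary 2] for problems satisfying our global assumptions.

**Corollary 1.** *Let A1–A3 hold and $a=0$. Suppose that the global solution is unique and satisfies the second-order sufficient condition. Then the error bound in Theorem 1(1) holds for every sufficiently small input $\alpha$.*

**Proof.** The second-order sufficient condition gives quadratic growth on the feasible points of an open neighborhood of $x^*$ [24]. On the rest of the compact set $\Omega$, the function $F_0-F_0^*$ is bounded away from zero. Thus (3) holds for small $\alpha$. $\square$

The second consequence also removes the second-order hypothesis.

**Corollary 2.** *Let A1–A3 hold, let $\sigma,\delta\in(0,1]$, and let $a$ be uniform on $[-\sigma,\sigma]^n$. Run Algorithm 2 with $\alpha=\sigma\delta/(4(R+1)dN)$. With probability at least $1-\delta$, problem (1) has a unique global solution and the output is within $\varepsilon$ of it. The expected number of oracle calls of each agent is at most*

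$$\big\lceil\log_2\log_2(1/\varepsilon)\big\rceil+K\sigma^{-d}\operatorname{llog}\frac{4N}{\sigma\delta}.$$

*The method always uses at most $KD\operatorname{llog}\frac{4N}{\sigma\delta\varepsilon}$ rounds, and at most $\big(\frac{4N}{\sigma\delta}\big)^K+KN\operatorname{llog}(1/\varepsilon)$ operations and transmitted numbers.*

**Proof.** Combine Theorem 1 with Lemma 5, using $n\le dN$. $\square$

## 7. Lower Bound on the Number of Oracle Calls

For fixed $\sigma,\delta$ and $\varepsilon\le1/N$, Corollary 2 gives $O(N\operatorname{llog}(1/\varepsilon))$ calls in total. Doubly logarithmic worst-case lower bounds are known for second-order oracles [25]. We show that such a bound survives the perturbation.

**Theorem 2.** *There is a class defined by A1–A3, with $d=m=1$, that has the following property. Let $0<\sigma\le1$, $N\ge2$, and let $\varepsilon$ be sufficiently small in terms of $\sigma$. Let $a$ be uniform on $[-\sigma,\sigma]^N$. Suppose that a method, possibly centralized and randomized, returns a point within $\varepsilon$ of a global solution with probability at least $1/2$ on every problem of the class. Then on some problem its expected total number of calls is at least $(N/36)\operatorname{llog}(1/\varepsilon)$.*

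**Proof.** For $i>\lfloor N/2\rfloor$, take $f^i(t)=t^2/2$ and $g^i(t)=t$. For the other agents, take $g^i=0$ and $f^i(t)=t^2/2+\psi^i(t)$. Here the $\psi^i$ are independent copies of the following random function.

Choose a small $\omega_1\le\sigma$ and put $\omega_{k+1}=\omega_k^4$. At level $k$, partition $\mathbb R$ into intervals of length $\omega_k$. For such an interval $I$ with midpoint $t_I$, choose a smooth cutoff $\chi_I$ supported in its interior. Let it equal one at distance at least $\omega_k^{5/4}$ from the endpoints, with $|\chi_I^{(j)}|\le K\omega_k^{-5j/4}$ for $j\le3$. Then

$$\beta_I(t)=\omega_k^3(t-t_I)\chi_I(t)\qquad\text{satisfies}\qquad|\beta_I^{(j)}|\le K\omega_k^{4-5j/4},\quad j\le3.$$

Set $\psi=\sum_I\theta_I\beta_I$, summed over all levels, with independent $\theta_I$ uniform on $[-1,1]$. Let $\psi_k$ be the sum over levels at most $k$. For small $\omega_1$, the functions $\psi,\psi_k$ and their first three derivatives are bounded by $1/2$. Thus A1–A3 hold with absolute data.

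Fix $i\le\lfloor N/2\rfloor$, and let $t_k$ solve $t+\psi_k'(t)=a^i$. Then $t_0=a^i$, $t_\infty=x^{*i}$, and

$$|t_l-t_{k-1}|\le K\omega_k^{11/4}\le\omega_k^2\qquad(k\le l\le\infty).\tag{10}$$

Let $I_k$ be the level-$k$ interval containing $t_{k-1}$. Let $\mathcal E_k$ be the event that $t_{k-1}$ is at least $2\omega_k^{5/4}$ from the endpoints of $I_k$, and that none of the first $k-1$ queries of agent $i$ lies in $I_k$. We have $\Pr(\mathcal E_1)\ge1-K\omega_1^{1/4}$.

The interval $I_k$ is determined by $a^i$ and the lower levels. Condition on all randomness except $\theta=\theta_{I_k}$, which remains uniform. Answers outside $I_k$ do not depend on $\theta$, so neither does $\mathcal E_k$. On this event, the first $k$ queries of agent $i$ do not depend on $\theta$. If the agent makes fewer than $k$ queries, the entire run does not depend on $\theta$.

On $\mathcal E_k$, estimate (10) gives

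$$t_k+\psi_{k-1}'(t_k)=a^i-\theta\omega_k^3.$$

Hence $t_k$ has conditional density at most $\omega_k^{-3}$, supported on an interval of length at most $4\omega_k^3$. The event $\mathcal E_{k+1}$ can fail only if $t_k$ is within $\omega_{k+1}$ of one of the first $k$ queries, or within $2\omega_{k+1}^{5/4}$ of an endpoint of level $k+1$. Therefore

$$\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le2k\omega_{k+1}\omega_k^{-3}+K\omega_{k+1}^{1/4}\le Kk\omega_k.$$

For small $\omega_1$, it follows that $\Pr(\mathcal E_k)\ge7/8$ for all $k$.

Take the largest $k$ with $\omega_{k+1}\ge\varepsilon$. For small $\varepsilon$, we have $k\ge\frac13\operatorname{llog}(1/\varepsilon)$. By (10), success requires the $i$-th output coordinate to be within $2\omega_{k+1}$ of $t_k$. The density bound shows that success on $\mathcal E_k$ with fewer than $k$ calls has probability at most $4\omega_k\le1/8$.

Thus agent $i$ makes at least $k$ calls with probability at least $1/4$. The expected total is at least $\lfloor N/2\rfloor k/4\ge(N/36)\operatorname{llog}(1/\varepsilon)$. Some fixed choice of the functions $\psi^i$ attains at least this average. $\square$

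## 8. Conclusions

Under A1–A3, with fixed local dimension and a fixed number of constraints, a distributed method can find the global solution of a randomly perturbed non-convex problem with high probability. For fixed noise size and failure probability, each agent spends $\lceil\log_2\log_2(1/\varepsilon)\rceil$ calls on Newton steps and $O(\log\log N)$ expected calls on the global search. No starting point or second-order condition is assumed, and all inner computations are finite.

The assumptions are global, whereas those of [1] are local. The constants grow exponentially with $d$, and the degree of the polynomial work bound grows with $d$ and $m$. The doubly logarithmic estimate holds for each agent in expectation; for the busiest agent we prove only a polynomial bound. Decision variables are never transmitted, but the tables of Algorithm 1 reveal approximate costs as functions of resource use.
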